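# STRICTLY CONCAVE PARAMETRIC PROGRAMMING: A SHORT PROOF OF THE BASIC THEOREM

Claude

*Autonomous unpublished manuscript*

Geoffrion's Basic Parametric Procedure maximizes $\alpha f_1(x)+(1-\alpha)f_2(x)$ under concave inequality constraints for all $\alpha$ in the unit interval. His Basic Theorem says that the procedure is well-defined, correct, and finite. It assumes analytic functions, a non-empty bounded feasible region, negative definite objective hessians, and linearly independent gradients of the binding constraints at each optimum.

We give a shorter proof of the whole theorem under the same hypotheses. The Kuhn-Tucker points belonging to a fixed set of constraints form a compact set, so finitely many applications of the Implicit Function Theorem describe them all. It follows that the parameter values at which that set of constraints can be used form finitely many closed intervals, and the Basic Theorem is read off from these intervals.

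## 1. Introduction

This paper concerns the family of programs

$$(P\alpha)\qquad \text{Maximize}_x\ \ \alpha f_1(x)+(1-\alpha)f_2(x)\quad\text{subject to}\quad g(x)\ge 0,$$

where $0\le\alpha\le1$, $x\in E^n$, and $f_1$, $f_2$, and $g=(g_1,\dots,g_m)$ meet the concavity and regularity conditions of section 2.1. Solving the family yields the efficient decisions for two criteria. It also offers a way of deforming an easy concave program into a hard one.

Geoffrion [5] proposed to hold a set $S$ of constraints at equality, follow the solution of the resulting Lagrange equations as $\alpha$ increases, and replace $S$ when that solution ceases to be optimal. The main difficulties are to show that a replacement always exists and that only finitely many replacements occur.

For quadratic programs of the kind treated by Markowitz [11], the conditions on $S$ are affine in the parameter, so each $S$ serves on a single interval; see [12, Proposition 1] for a recent treatment. For nonlinear programs, finiteness is often taken as a hypothesis, as in the general algorithm of Gfrerer, Guddat, and Wacker [6] and in [10, section 6.2].

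The closest work is Geoffrion's own proof, which is the only earlier proof of the full theorem known to us. It first establishes continuity of the primal and dual solutions and local solvability of the Lagrange equations, with details deferred to [4]. Three corollaries relate the active, binding, and valid sets at nearby parameter values. The points at which the binding set changes are then shown to be finite in number, by constructing two sequences with a common limit and strictly nested binding sets. A parallel argument is required for the active set.

We instead fix $S$ at the outset and ask where it can be used. A finite covering shows that the answer is a finite union of closed intervals. A replacement set exists because these intervals cover $[0,1]$, and the procedure stops because they have finitely many right end-points. The comparison of index sets at different parameter values, the points of change, and both sequence arguments are no longer needed. Continuity of the solution is a by-product.

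The tools are borrowed. The analytic Implicit Function Theorem and the isolation of zeros are used in [5], and our Theorem 1(i) is essentially Theorem 2 of that paper, proved here by the classical calculation. The normalization of multipliers in Theorem 1(ii) comes from the conditions of John [7], and the link between constraint qualifications and bounded multipliers is well known [3]. Our Theorem 2 is in the spirit of the finiteness theorems for projections of compact semianalytic sets [2], but uses none of that theory. No result of [4] or [5] is assumed.

Subsection 1.1 fixes notation and states the three classical facts we need. Section 2 states the procedure and proves the theorem.

### 1.1 Preliminaries

Write $f(x;\alpha)=\alpha f_1(x)+(1-\alpha)f_2(x)$, $M=\{1,\dots,m\}$, $X=\{x:g(x)\ge0\}$, and $z=(x,u)\in E^n\times E^m$. Gradients and hessians are taken with respect to $x$. A single point counts as a closed interval. For $S\subseteq M$, the Kuhn-Tucker conditions are

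$$
\begin{aligned}
&\text{(KT-1)}&&\nabla f(x;\alpha)+\textstyle\sum_{i\in M}u_i\nabla g_i(x)=0,\\
&\text{(KT-2)}&&g_i(x)=0\ \ (i\in S),\qquad u_i=0\ \ (i\in M-S),\\
&\text{(KT-3)}&&g_i(x)\ge0\ \ (i\in M-S),\\
&\text{(KT-4)}&&u_i\ge0\ \ (i\in S).
\end{aligned}
$$

Together they imply $x\in X$ and $u\ge0$. As in [5], the $n+m$ equations (KT-1) and (KT-2) are denoted by $(=S)\alpha$, and $S$ is *valid* at $\alpha$ if some $z$ satisfies all four conditions there. We work with the sets

$$K_S=\{(\alpha,z):0\le\alpha\le1\text{ and (KT-1) through (KT-4) hold}\},$$

$$V_S=\{\alpha\in[0,1]:S\text{ is valid at }\alpha\}.$$

**Theorem (Kuhn-Tucker)** [1, 9]: Let the $g_i$ be concave on $E^n$, let $f(\cdot\,;\alpha)$ be concave on $X$, and let all these functions be continuously differentiable near $X$. If (KT-1) through (KT-4) hold, then $x$ is optimal in $(P\alpha)$. Conversely, if $x$ is optimal and the gradients of the constraints vanishing at $x$ are linearly independent, then the four conditions hold for some $u$ and $S$.

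**Theorem (Implicit Function)** [8]: Let $F(\alpha,z)=0$ be a system of $k$ real analytic equations on an open subset of $E^1\times E^k$. Suppose that $\partial F/\partial z$ is nonsingular at a given solution. Then this solution has an open neighborhood $I\times N$, with $I$ an interval, in which the solutions are exactly the points $(\alpha,\varphi(\alpha))$, $\alpha\in I$, for an analytic function $\varphi:I\to N$.

We call such a neighborhood a *box* of the system, and $\varphi$ its *branch*.

**Theorem (Isolated Zeros)** [8]: A real analytic function on an open interval either vanishes identically or has finitely many zeros in each compact subinterval.

## 2. The Basic Parametric Procedure

The assumptions, the procedure, and the Basic Theorem below are those of [5], restated in the present notation.

### 2.1 Assumptions

*Condition 1:* Each $g_i$ is concave on $E^n$, and $f_1,f_2,g_1,\dots,g_m$ are analytic on an open set containing $X$.

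*Condition 2:* The feasible region $X$ is bounded and has at least one point.

*Condition 3:* Both $\nabla^2f_1$ and $\nabla^2f_2$ are negative definite throughout $X$.

*Condition 4:* Whenever $x$ is optimal in $(P\alpha)$ for some $\alpha\in[0,1]$, the gradients $\nabla g_i(x)$ with $g_i(x)=0$ are linearly independent.

Let $\alpha\in[0,1]$. Since $X$ is compact and convex and $f(\cdot\,;\alpha)$ is strictly concave on it, $(P\alpha)$ has exactly one optimal solution $x^*(\alpha)$. The Kuhn-Tucker theorem supplies a valid set and multipliers $u^*(\alpha)$. Any such multipliers vanish for the constraints that do not bind, so (KT-1) and Condition 4 determine them uniquely, whatever the valid set. With $z^*=(x^*,u^*)$ we therefore have

$$
\bigcup_{S\subseteq M}V_S=[0,1],\qquad K_S=\{(\alpha,z^*(\alpha)):\alpha\in V_S\}.\tag{1}
$$

### 2.2 Statement of the Procedure

*Step 1:* Find $z^*(0)$ and a set $S^0$ valid at $0$. Set $\alpha^0=0$ and $z^0=z^*(0)$.

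*Step 2:* For increasing $\alpha$, follow the unique continuous solution $z^{S^0}(\alpha)$ of $(=S^0)\alpha$ that equals $z^0$ at $\alpha^0$, as far as

$$\alpha'=\max\{c\in[\alpha^0,1]:z^{S^0}\text{ satisfies (KT-3) and (KT-4) on }[\alpha^0,c]\}.$$

Stop if $\alpha'=1$. Otherwise reset $z^0=(x^0,u^0)$ to $z^{S^0}(\alpha')$ and go to Step 3.

*Step 3:* Try in turn the sets $S$ with

$$\{i:u_i^0>0\}\subseteq S\subseteq\{i:g_i(x^0)=0\}.\tag{2}$$

For each, follow to the right the unique continuous solution of $(=S)\alpha$ that equals $z^0$ at $\alpha'$. Accept the first set $S'$ whose solution satisfies (KT-3) and (KT-4) on $[\alpha',\alpha'+\epsilon]$ for some $\epsilon>0$. Return to Step 2 with $\alpha^0=\alpha'$ and $S^0=S'$.

**Theorem (Basic):** Under Conditions 1 through 4:

(i) Step 2 is well-defined: the continuous solution exists and is unique, and the maximum defining $\alpha'$ is attained.

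(ii) In every execution of Step 2, $z^{S^0}=z^*$ on $[\alpha^0,\alpha']$.

(iii) Step 3 is well-defined: each trial solution exists and is unique on some interval to the right of $\alpha'$, and a set is accepted after finitely many trials.

(iv) The procedure stops after finitely many executions of Step 3.

### 2.3 Theoretical Development

**Theorem 1 (Covering):** Under Conditions 1 through 4, for every $S\subseteq M$:

(i) Each point of $K_S$ lies in a box of $(=S)\alpha$.

(ii) $K_S$ is compact.

*Proof:* (i) At a point of $K_S$ we have $x\in X$ and $u\ge0$, so the matrix

$$H=\nabla^2f(x;\alpha)+\sum_{i\in M}u_i\nabla^2g_i(x)$$

is negative definite by Conditions 1 and 3. A null vector $(p,q)$ of the Jacobian of $(=S)\alpha$ with respect to $(x,u)$ satisfies

$$Hp+\sum_{i\in S}q_i\nabla g_i(x)=0,\qquad \nabla g_i(x)\cdot p=0\ \ (i\in S),\qquad q_i=0\ \ (i\in M-S).$$

Multiplying the first equation by $p$ gives $p\cdot Hp=0$, so $p=0$. Condition 4 then gives $q=0$. Hence the Implicit Function Theorem applies.

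(ii) Let $\Delta$ be the simplex of non-negative vectors $\lambda=(\lambda_0,\dots,\lambda_m)$ with sum $1$. Let $C$ consist of the points $(\alpha,x,\lambda)\in[0,1]\times X\times\Delta$ such that

$$f(x;\alpha)\ge f(y;\alpha)\quad\text{for all }y\in X,$$

$$\lambda_0\nabla f(x;\alpha)+\sum_{i\in S}\lambda_i\nabla g_i(x)=0,\qquad g_i(x)=0\ \ (i\in S),\qquad\lambda_i=0\ \ (i\in M-S).$$

These are closed conditions, so $C$ is compact. On $C$ we have $\lambda_0\ne0$, for otherwise the gradients of the binding constraints would be dependent at an optimum, contrary to Condition 4. Thus $u_i=\lambda_i/\lambda_0$ defines a continuous map $(\alpha,x,\lambda)\mapsto(\alpha,x,u)$ of $C$ into $K_S$. The map is onto: at a point of $K_S$ the decision $x$ is optimal, and we may take $\lambda=(1,u)/(1+\sum_i u_i)$. So $K_S$ is compact. ∎

**Theorem 2 (Finiteness):** Under Conditions 1 through 4, every $V_S$ is a finite union of closed intervals, on each of which $z^*$ is the restriction of an analytic function.

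*Proof:* For each point $(\alpha,z)$ of $K_S$, choose a box $I\times N$ containing it and a compact interval $J\subset I$ with $\alpha$ in its interior. By compactness, finitely many of the neighborhoods $J\times N$ cover $K_S$. It suffices to examine the part of $K_S$ in one of them.

Let $\varphi(\alpha)=(x(\alpha),u(\alpha))$ be the branch of that box. The part in question consists of the points $(\alpha,\varphi(\alpha))$ with

$$\alpha\in J\cap[0,1],\qquad g_i(x(\alpha))\ge0\ \ (i\in M-S),\qquad u_i(\alpha)\ge0\ \ (i\in S).\tag{3}$$

The $m$ functions in (3) are analytic on $I$. Disregard those that vanish identically. The rest have finitely many zeros in $J$, and keep constant signs on each of the intervals left when these zeros are removed. The closed set defined by (3) is therefore a finite union of closed intervals. On this set $z^*=\varphi$, by (1). ∎

The following corollary supplies the solutions called for in Steps 2 and 3.

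**Corollary 2.1:** Under Conditions 1 through 4, let $[a,b]\subseteq V_S$, where $a\le b$. For some $\epsilon>0$, the system $(=S)\alpha$ has a continuous solution $z^S$ on $[a,b+\epsilon]$ that equals $z^*$ on $[a,b]$. On every interval $[a,c]\subseteq[a,b+\epsilon]$, it is the only continuous solution with the value $z^*(a)$ at $a$.

*Proof:* By Theorem 2, $z^*$ is continuous on each of finitely many closed sets covering $[a,b]$, and hence on $[a,b]$. It solves $(=S)\alpha$ there by (1). Define $z^S$ by continuing it beyond $b$ along the branch of a box containing $(b,z^*(b))$. Every point of the graph of $z^S$ then lies in a box.

Let $w$ be a continuous solution on $[a,c]$ with $w(a)=z^*(a)$. The set where $w=z^S$ is non-empty and closed. It is also open in $[a,c]$, because near a common point both graphs stay in one box and so coincide with its branch. Hence it is all of $[a,c]$. ∎

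*Proof (Basic Theorem):* We show by induction that Step 2 is always entered with

$$\alpha^0\in V_{S^0}\quad\text{and}\quad z^0=z^*(\alpha^0).\tag{4}$$

Step 1 ensures this the first time.

(i) and (ii). Assume (4), and let $b$ be the right end-point of the component of the closed set $V_{S^0}$ that contains $\alpha^0$. Corollary 2.1, applied to $[\alpha^0,b]$, gives the unique continuous solution. On $[\alpha^0,b]$ it equals $z^*$ and satisfies (KT-3) and (KT-4). No solution can satisfy these conditions throughout a longer interval $[\alpha^0,c]\subseteq[0,1]$, since that interval would then lie in $V_{S^0}$. Thus $\alpha'=b$, and (i) and (ii) hold.

(iii). Step 3 is entered with $\alpha'<1$ and $z^0=z^*(\alpha')$. This point satisfies (KT-1), $g(x^0)\ge0$, and $u^0\ge0$, and for it (2) is a restatement of (KT-2). So, by (1), the sets satisfying (2) are exactly those valid at $\alpha'$. Corollary 2.1 with $a=b=\alpha'$ gives each its unique trial solution.

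By (1) and Theorem 2, $[0,1]$ is covered by finitely many closed intervals, each lying in some $V_S$. One of them contains points arbitrarily close to $\alpha'$ on the right, and hence contains some $[\alpha',\alpha'+\epsilon]$ with $\epsilon>0$. The corresponding $S$ satisfies (2). By Corollary 2.1 its trial solution equals $z^*$ on this interval, and so passes the test. Some set is therefore accepted within $2^m$ trials.

Whichever set $S'$ is accepted, the test itself shows that $S'$ is valid at $\alpha'$ and on an interval immediately to its right. In particular, (4) holds again.

(iv). By the last observation, the successive values of $\alpha'$ increase strictly. Each is the right end-point of a component of some $V_S$, and by Theorem 2 there are only finitely many such points. ∎

*Remark 1:* The continuity and finiteness theorems of [5], restricted to $[0,1]$, also follow from (1) and Theorem 2. The function $z^*$ is analytic on each of finitely many closed intervals covering $[0,1]$, and so is continuous. On each interval, every $u_i^*(\alpha)$ and every $g_i(x^*(\alpha))$ vanishes identically or finitely often. Hence the sets $\{i:u_i^*(\alpha)>0\}$ and $\{i:g_i(x^*(\alpha))=0\}$ change at only finitely many points.

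*Remark 2:* Our proof of (iii) uses analyticity, whereas [5] attributes the existence of $S'$ to a corollary of continuity. No generality has been lost. The finiteness theorem of [5] is tacitly needed at that point, because (iii) can fail for infinitely differentiable functions. The following example is of the familiar oscillating kind (compare [10, section 6.2]).

Let $h(t)=\delta e^{-1/t^2}\sin(1/t)$, with $h(0)=0$, and put

$$f_1=-(x_1-1)^2-(x_2-h(x_1))^2,\qquad f_2=-x_1^2-(x_2-h(x_1))^2,$$

$$g_1=x_2,\qquad g_2=9-x_1^2-x_2^2.$$

For small $\delta>0$, Conditions 2 and 3 hold. Apart from a term independent of $x$, the objective is $-(x_1-\alpha)^2-(x_2-h(x_1))^2$. Comparison with the feasible point $(\alpha,0)$ gives $|x_1^*-\alpha|\le\delta$ and $|x_2^*|\le2\delta$. So only $g_1$ can bind, and Condition 4 holds.

The only stationary point of the objective is $(\alpha,h(\alpha))$. Consequently the empty set is the only valid set when $h(\alpha)>0$, and is not valid when $h(\alpha)<0$. Both signs occur in every interval $[0,\epsilon]$, so no set is valid on such an interval, and Step 3 fails at $\alpha'=0$.
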